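\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{examp}[thm]{Example}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TC}{T_{\rm C}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Local monotone perfect samplers\\ from rapid mixing and a chosen order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any positive distribution on a finite set has a monotone birth-and-death sampler, but its coalescence time is at least linear in the number of states. We show that a suitable partial order removes this loss for two large classes of targets, while the moves remain local. The first class consists of the distributions on $\{0,1\}^n$ whose one-coordinate conditional probabilities are bounded away from zero. For each of them we construct a partial order and a monotone chain that changes at most 17 coordinates per step and coalesces in $O(n^3\tau_*)$ expected steps. Here $\tau_*$ is the largest relaxation time of the Gibbs sampler after an initial segment of the coordinates is fixed. For families of such targets that are closed under conditioning, local monotone coupling from the past is therefore possible in polynomial time if and only if the Gibbs sampler mixes in polynomial time. The chain can be implemented from unnormalized weights, with polynomial overhead. The second class consists of uniform and nearly uniform distributions on graphs with a rapidly mixing walk and sufficiently large balls. There we bound the number of steps with no assumption on conditional distributions. In both cases the order depends on the target, and no auxiliary states are added.
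\end{abstract}

\section{Introduction}

Coupling from the past (CFTP), due to \citet{PW}, turns a Markov chain into an exact sampler for its stationary distribution. It is simplest when the chain preserves a partial order with a least and a greatest element, because two copies then decide whether all copies have coalesced.

This is usually regarded as a property of special targets, such as ferromagnets. For the coordinatewise order and one-coordinate updates, the restriction is real: the target must be positively associated \citep{Harris}. For frustrated systems one therefore uses bounding chains \citep{HN,Huber}, which can fail to detect coalescence after it has occurred. See \citet{PB} for a recent study.

\citet{Mas} observed that the restriction disappears if one is free to choose the order. He enumerated the states as $0,1,\dots,N$ and constructed, for an arbitrary positive target, a monotone birth-and-death process with that stationary distribution. He bounded its expected coalescence time by $\theta N$, where $\theta$ depends on the target. On $\{0,1\}^n$, enumeration by a Gray code makes this process change one coordinate at a time. However, its extreme copies need at least $(2^n-1)/2$ steps to meet, even for the uniform target.

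We ask whether this slowness is the price of monotonicity. If a target has a fast local chain, does it have a fast local \emph{monotone} chain? Locality is what gives the question content, since a chain that draws a new sample from the target at every step is monotone for every order. Our purpose is to give a positive answer for two large classes of targets.

Let $\pi$ be a positive distribution on a finite set $\bbS$. An \emph{update function} for $\pi$ is a random map $\phi:\bbS\to\bbS$ such that $\phi(X)\sim\pi$ whenever $X\sim\pi$ is independent of $\phi$. We call $\phi$ \emph{monotone} if it almost surely preserves some fixed partial order on $\bbS$ with a least and a greatest element. The \emph{coalescence time} $\TC$ is the first $t$ for which the composition of $t$ independent copies of $\phi$ is constant. The relaxation time of a reversible chain is $1/(1-\lambda_2)$, where $\lambda_2$ is its second largest eigenvalue.

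First let $\bbS=\{0,1\}^n$, and assume that, for some $b\in(0,1/2]$,
\begin{equation}\label{energy}
\pi(x_i\mid x_j,\ j\ne i)\ge b,\qquad x\in\{0,1\}^n,\ 1\le i\le n.
\end{equation}
This holds, for example, for Ising models with bounded degrees, couplings and fields, whatever the signs. Let $\tau(\pi)$ be the relaxation time of the random-scan Gibbs sampler, and let
\[
\tau_*(\pi)=\max_{0\le k<n}\ \max_{x_1,\dots,x_k}\ \tau\bigl(\pi(\,\cdot\mid x_1,\dots,x_k)\bigr),
\]
where the conditional distribution is regarded as one on $\{0,1\}^{n-k}$.

\begin{thm}\label{thm-cube}
Every $\pi$ satisfying \eqref{energy} has a monotone update function that changes at most $17$ coordinates and satisfies
\[
\EE[\TC]\le C(b)\,n^3\,\tau_*(\pi),
\]
where $C(b)$ depends only on $b$.
\end{thm}

\begin{coro}\label{coro-iff}
Consider a family of distributions on cubes that satisfy \eqref{energy} with a common $b$. Suppose that it is closed under conditioning on the first coordinate. The following are equivalent, where each polynomial bound is uniform over the family.
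\begin{enumerate}
\item The Gibbs sampler has relaxation time polynomial in $n$.
\item Every member has a monotone update function that changes at most $17$ coordinates, with $\EE[\TC]$ polynomial in $n$.
\item For some fixed $k$, every member has an update function, monotone or not, that changes at most $k$ coordinates, with $\EE[\TC]$ polynomial in $n$.
\end{enumerate}
\end{coro}

These statements count steps. Theorem~\ref{thm-algo} shows that a version of the chain can also be simulated from unnormalized weights, in expected time polynomial in $n$ and a known bound on $\tau_*(\pi)$.

The next theorem needs no product structure and no assumption on conditional distributions. It applies, in particular, to uniform distributions defined by hard constraints.

\begin{thm}\label{thm-graph}
There is an absolute constant $C$ with the following property. Let $G$ be a connected graph on $\bbS$, and suppose that some $\pi$-reversible chain moving along the edges of $G$ has relaxation time $\tau$. Put
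\[
\rho=\frac{\max_x\pi(x)}{\min_x\pi(x)},\qquad Z=2+\rho\tau\ln|\bbS|.
\]
If every ball of radius $R$ in $G$ has at least $Z^C$ vertices, then $\pi$ has a monotone update function that moves each state a distance at most $8R+1$ and satisfies $\EE[\TC]\le Z^C$.
\end{thm}

The problem of choosing a fast chain with prescribed moves was studied by \citet{BDX}, and for monotone chains on a path by \citet{FK}. The freedom to change the chain matters for coupling. \citet{KR} showed that a rapidly mixing chain may have no rapidly coalescing Markovian coupling. Under the hypotheses above, this obstruction disappears when the chain is replaced by another local one.

Several ideas in the proofs are borrowed. Fixing coordinates one at a time is the self-reducibility argument of \citet{JVV}. Routing along random walks is a standard technique on expanders \citep{BFU}. Recording progress along a route in the state is the lifting idea of \citet{CLP}, and some of our states play the role of the bounding sets of \citet{Huber}. The new point is that all of this bookkeeping can be done by states of $\bbS$ itself, monotonically, and with each state keeping exactly its prescribed probability.

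Section~\ref{sec-chain} constructs a monotone chain from a structure that we call a funnel. Section~\ref{sec-funnels} finds funnels for the two classes of targets. Section~\ref{sec-sampler} discusses the resulting sampler.

\section{Monotone chain from the target distribution}\label{sec-chain}

We construct the order and the chain in Section~\ref{sub-construct}, and bound the coalescence time in Section~\ref{sub-time}.

\subsection{Construction of a monotone chain from a funnel}\label{sub-construct}

A \emph{flow} on a finite graph is a nonnegative function of ordered pairs of adjacent vertices. Every vertex is regarded as adjacent to itself. We call a measure $m$ on the vertices \emph{$\tau$-connected} if the following holds. For every function $h$ with $|h|\le m$ and $\sum_xh(x)=0$, there is a flow whose inflow minus outflow at each $x$ is $h(x)$, and whose outflow at $x$ is at most $\tau m(x)$. Multiplying $m$ by a positive constant does not affect this property.

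Let $\cC$ be a partition of $\bbS$ into \emph{cells}, together with a graph on $\cC$. A move from one state to another is \emph{allowed} if their cells are adjacent.

\begin{lem}\label{lem-flow}
\leavevmode
\begin{enumerate}
\item If an $m$-reversible chain on the graph has relaxation time $\tau$, then $m$ is $2\tau$-connected.
\item If $m$ is $\tau$-connected and $m\le m'\le am$, then $m'$ is $a\tau$-connected.
\item The image of a $\tau$-connected measure under an adjacency-preserving map is $\tau$-connected.
\item Let $A\subset\bbS$. If the measure $c\mapsto\pi(A\cap c)$ on $\cC$ is $\tau$-connected, then the restriction of $\pi$ to $A$ is $(\tau+2)$-connected through allowed moves.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), normalize $m$ and let $Q(x,y)=m(x)P(x,y)$, where $P$ is the chain. The Poincar\'e inequality for the indicator of a set $D$ gives
\[
h(D)\le\min\{m(D),m(D^c)\}\le2m(D)m(D^c)\le2\tau Q(D^c,D).
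\]
The max-flow min-cut theorem then gives a suitable flow bounded by $2\tau Q$. For (ii), apply the definition to $h/a$. For (iii), spread $h$ over each preimage in proportion to $m$, and project the resulting flow.

For (iv), put $\bar h(x)=\pi(x)h(A\cap c)/\pi(A\cap c)$ for $x\in A\cap c$. Then $h-\bar h$ sums to zero in each cell and is bounded in absolute value by $2\pi$. Direct moves within cells realize it with outflow at most $2\pi$. To realize $\bar h$, take a flow between cells and split it at both ends in proportion to the restriction of $\pi$ to $A$.
\end{proof}

A funnel describes a random way of shrinking the whole space to one cell through well-connected sets. We write $|m|$ for the total mass of $m$.

\begin{defn}
Let $L\ge1$ be an integer and let $K,\tau\ge1$. A \emph{funnel} with parameters $(L,K,\tau)$ consists of disjoint finite sets $\cL_0,\dots,\cL_L$ of \emph{pieces}, a nonzero measure $m_s$ on $\cC$ for each piece $s$, and transition probabilities $\kappa(s,s')$ from $\cL_k$ to $\cL_{k+1}$, such that the following hold.
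\begin{itemize}
\item[(F1)] $\cL_0=\{o\}$ and $m_o$ has full support. For $s\in\cL_L$, the support of $m_s$ is one cell.
\item[(F2)] $m_s(c)\ge\pi(c)/K$ whenever $m_s(c)>0$, and $\sum_{s\in\cL_k}m_s(c)\le K\pi(c)$ for all $k$ and $c$.
\item[(F3)] There are $\gamma_0,\dots,\gamma_{L-1}\ge1$, with product at most $K$, such that
\[
\sum_{s\in\cL_k}|m_s|\,\kappa(s,s')\le\gamma_k|m_{s'}|,\qquad s'\in\cL_{k+1}.
\]
\item[(F4)] If $\kappa(s,s')>0$, there is a stochastic matrix $\Psi_{ss'}$ on $\cC$, moving only between adjacent cells, such that $(m_s/|m_s|)\Psi_{ss'}\le Km_{s'}/|m_{s'}|$.
\item[(F5)] Every $m_s$ is $\tau$-connected.
\item[(F6)] Every cell has at least $500K^5L^3$ states, and $\pi(x)\le K\pi(y)$ for $x,y$ in the same cell.
\end{itemize}
\end{defn}

\begin{thm}\label{thm-funnel}
If there is a funnel with parameters $(L,K,\tau)$, then $\pi$ has a monotone update function that makes only allowed moves and satisfies
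\[
\EE[\TC]\le5\cdot10^6K^9L^3(\tau+L).
\]
\end{thm}

The idea is to place three thin copies of the funnel inside $\bbS$, one above another in the order. Copies of the chain that enter them together move through the same pieces and merge at the end. Two short totally ordered sets hold back the extreme copies until the funnels are known to be empty. Finally, moves that are invisible to the order make $\pi$ exactly stationary.

Put
\[
\alpha=\frac1{500K^3L^2},\qquad \beta=200\alpha K^2L,\qquad \varepsilon=\frac{\alpha}{2K},
\]
and let $r_0=1$ and $r_{k+1}=\gamma_k(1+1/L)^2r_k$. Then
\begin{equation}\label{params}
1\le r_k\le e^2K<8K,\qquad(\beta+\varepsilon)(L+1)K\le1.
\end{equation}
By (F6), every state $x$ of a cell $c$ satisfies
\begin{equation}\label{atom}
\pi(x)\le\frac{\pi(c)}{500K^4L^3}=\frac{\alpha\,\pi(c)}{KL}.
\end{equation}

\paragraph{The order.}
In one cell, choose distinct \emph{counter states} $z_k^+$ and $z_k^-$ for $0\le k\le L+1$. For each piece $s$, sign $\sigma\in\{-,0,+\}$ and cell $c$, choose a set $B(s,\sigma,c)\subset c$ with
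\begin{equation}\label{mass}
\alpha m_s(c)\le\pi(B(s,\sigma,c))\le(1+1/L)\,\alpha m_s(c).
\end{equation}
These sets are to be disjoint from each other and from the counter states. We obtain them by adding unused states until the lower bound is reached. The upper bound then follows from \eqref{atom} and (F2). In a cell $c$, the sets $B$ use mass at most $12\alpha KL\,\pi(c)$, and the counter states use at most $6\alpha\,\pi(c)$. Hence we never run out of states.

Call $A_s^\sigma=\bigcup_cB(s,\sigma,c)$ a \emph{class}. The states that are neither counter states nor in a class are \emph{free}. They form a set $F$ with
\begin{equation}\label{free}
\pi(F\cap c)\ge\pi(c)/2,\qquad c\in\cC.
\end{equation}
The \emph{level} of a state is $k$ if it lies in $A_s^\sigma$ with $s\in\cL_k$, and is $L+1$ if it is free. The strict relations of our order are exactly the following.
\begin{itemize}
\item[(O1)] $z_0^-<z_1^-<\dots<z_{L+1}^-<z_{L+1}^+<\dots<z_1^+<z_0^+$.
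\item[(O2)] $z_k^-<x<z_k^+$ if $x$ is not a counter state and has level at least $k$.
\item[(O3)] $x<y$ if $x\in A_s^\sigma$ and $y\in A_s^{\sigma'}$ for the same $s$, with $\sigma<\sigma'$.
\end{itemize}
States related by (O3) have the same level, so this is a partial order. Its least and greatest elements are $z_0^-$ and $z_0^+$.

\paragraph{The maps.}
We first work in continuous time and apply the following random maps at the times of independent Poisson processes. Moving ``into'' a set means moving to one of its states, chosen in proportion to $\pi$. States that are not mentioned stay where they are.

\medskip\noindent
\emph{Advance $k$}, at rate $r_k$, for $0\le k\le L$. If $k<L$, draw one $s'\sim\kappa(s,\cdot)$ for each $s\in\cL_k$. Each state of $B(s,\sigma,c)$ draws $c'\sim\Psi_{ss'}(c,\cdot)$ and moves into $B(s',\sigma,c')$. If $k=L$, draw for each $s\in\cL_L$ one free state of the cell supporting $m_s$, in proportion to $\pi$. All three classes of $s$ move to that state. In both cases, $z_k^\pm$ moves to $z_{k+1}^\pm$ with probability
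\begin{equation}\label{counter}
\frac{\beta+\varepsilon}{r_k\,\pi(z_k^\pm)}\sum_{i>k}\pi(z_i^\pm).
\end{equation}
This is at most one by \eqref{params} and (F6).

\medskip\noindent
\emph{Launch}, at rate $\varepsilon$. Each free state of a cell $c$ moves into $B(o,0,c)$. The state $z_{L+1}^\pm$ moves into $B(o,\pm,c)$, where $c$ is its cell. Every other $z_k^\pm$ moves to $z_0^\pm$.

\medskip\noindent
\emph{Refill}, at rate $\beta$. Every $z_k^\pm$ moves to $z_0^\pm$. Each free state of a cell $c$ moves to $x\in c\setminus F$ with probability
\begin{equation}\label{refill}
\frac{j(x)\,\pi(x)}{\beta\,\pi(F\cap c)}.
\end{equation}
Here $j(z_0^\pm)=\varepsilon\pi(z_{L+1}^\pm)/\pi(z_0^\pm)$, and $j=0$ on the other counter states. On the classes, $j$ takes values in $[0,8K]$ and is chosen below. By \eqref{free}, the probabilities \eqref{refill} sum to at most $2(96\alpha K^2L+2\varepsilon)/\beta\le0.97$.

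\medskip\noindent
\emph{Shuffle}, at a rate chosen below. This is any random map that makes allowed moves, fixes the counter states, and sends each class into itself and $F$ into itself.

\begin{lem}\label{lem-monotone}
All these maps make only allowed moves and preserve the order.
\end{lem}

\begin{proof}
The moves are allowed by construction. An advance moves a counter state only to its neighbor in (O1), so it preserves (O1) in the weak sense. It preserves (O3) because the three classes of a piece use the same $s'$, or merge. It never lowers a level, and $z_k^\pm$ moves only under Advance $k$, which empties level $k$. Thus it preserves (O2).

A refill fixes the classes and sends the two halves of (O1) to the least and greatest elements. It therefore preserves every relation. The same argument applies to a launch, except for the relations within $\{z_{L+1}^-\}\cup F\cup\{z_{L+1}^+\}$. These three sets are sent into $A_o^-$, $A_o^0$ and $A_o^+$, so their relations are preserved by (O3).

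Finally, there are no strict relations within a class or within $F$, and all states of one such set have the same relations to other states. Hence a shuffle preserves the order.
\end{proof}

\paragraph{Stationarity.}
For transition rates $q(x,y)$, define the \emph{defect} at $x$ to be
\[
\sum_{y\ne x}\bigl[\pi(x)q(x,y)-\pi(y)q(y,x)\bigr].
\]
The defects sum to zero, and they all vanish exactly when $\pi$ is stationary. Let $\delta$ be the defect when there is no shuffle and $j=0$ on the classes.

\begin{lem}\label{lem-defect}
The defect $\delta$ vanishes on the counter states, and $|\delta|\le8K^2\pi$. For every class $A$,
\begin{equation}\label{slack}
\frac1{L+1}\le\frac{\delta(A)}{\pi(A)}\le e^2K.
\end{equation}
\end{lem}

\begin{proof}
Fix a sign and omit it. By \eqref{counter}, the flow from $z_k$ to $z_{k+1}$ is $f_k=(\beta+\varepsilon)\sum_{i>k}\pi(z_i)$. For $k\ge1$, the outflow from $z_k$ is $f_k+(\beta+\varepsilon)\pi(z_k)=f_{k-1}$, where $f_{L+1}=0$. This equals the inflow. The state $z_0$ receives $f_0-\varepsilon\pi(z_{L+1})$ from counter states and $\varepsilon\pi(z_{L+1})$ from free states, and its outflow is $f_0$.

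Let $s'\in\cL_{k+1}$ and $A=A_{s'}^\sigma$. The outflow from $x\in A$ is $r_{k+1}\pi(x)$. By \eqref{mass} and (F3), the total inflow to $A$ is at most
\[
r_k(1+1/L)\,\alpha\gamma_k|m_{s'}|\le\frac{r_{k+1}\,\pi(A)}{1+1/L}.
\]
This gives \eqref{slack}. Using (F4) as well, the inflow to $B=B(s',\sigma,c)$ is at most
\[
r_k(1+1/L)\,\alpha\gamma_kKm_{s'}(c)\le8K^2\pi(B),
\]
and it is spread over $B$ in proportion to $\pi$.

A set $B=B(o,\sigma,c)$ has outflow $\pi(B)$ and inflow at most $\varepsilon\pi(c)\le\pi(B)/2$, both proportional to $\pi$. This proves both claims at level zero. A free state $x$ has outflow at most $(\beta+\varepsilon)\pi(x)\le\pi(x)$. By (F2), \eqref{mass} and \eqref{free}, its inflow is at most $96\alpha K^2\pi(x)\le\pi(x)$.
\end{proof}

The sign in \eqref{slack} is essential. We may add flow to one class from the free states, but removing flow from one class alone could violate (O3). The slowly increasing rates $r_k$ ensure that only additions are needed.

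\begin{prop}\label{prop-stat}
There are a choice of $j$ and a shuffle of rate $\Lambda=64K^4\tau$ for which $\pi$ is stationary.
\end{prop}

\begin{proof}
On each class $A$, put $j=\delta(A)/\pi(A)$. The new defect $\delta'$ vanishes on the counter states and sums to zero on every class. It therefore sums to zero on $F$ too. Moreover, $|\delta'|\le16K^2\pi$.

By (F5), \eqref{mass} and Lemma~\ref{lem-flow}(ii) and (iv), the restriction of $\pi$ to a class is $(2\tau+2)$-connected. We also have $m_o(c)/(2K)\le\pi(F\cap c)\le Km_o(c)$, so its restriction to $F$ is $(2K^2\tau+2)$-connected. Hence there is a flow $f$ along allowed moves, within the classes and within $F$, whose inflow minus outflow is $\delta'$ and whose outflow is at most $\Lambda\pi$. Let the shuffle move each $x$ independently to $y$ with probability $f(x,y)/(\Lambda\pi(x))$. This cancels $\delta'$.
\end{proof}

\subsection{Expected coalescence time of the copies}\label{sub-time}

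\begin{prop}\label{prop-time}
For any choice of $j$ and of shuffles that makes $\pi$ stationary, the expected coalescence time in continuous time is at most $65000K^5L^3$.
\end{prop}

\begin{proof}
Let $X^\pm$ be the copy started at $z_0^\pm$, and let $\zeta^\pm$ be the time at which it first leaves the counter states. This can happen only by a launch from $z_{L+1}^\pm$.

Let $Q$ be the restriction of the generator to $\{z_0^+,\dots,z_{L+1}^+\}$. It is invertible because an exit is possible from each of these states. Their balance equations say that the row vector $(\pi(z_k^+))_k$, multiplied by $-Q$, is $\varepsilon\pi(z_{L+1}^+)$ times the unit vector at $z_0^+$. The entries of $(-Q)^{-1}$ are the expected occupation times before the exit. The same holds for the other sign, so
\[
\EE[\zeta^\pm]=\frac{\sum_k\pi(z_k^\pm)}{\varepsilon\pi(z_{L+1}^\pm)}\le\frac{3KL}{\varepsilon}.
\]
Put $t_1=24KL/\varepsilon=24000K^5L^3$. Each of $\zeta^+$ and $\zeta^-$ exceeds $t_1$ with probability at most $1/8$.

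Let $Y$ be a third copy, driven by the same maps and started from $\pi$. The stationary flow into the set of counter states is $\varepsilon[\pi(z_{L+1}^+)+\pi(z_{L+1}^-)]$. By \eqref{atom}, the probability that $Y$ visits this set during $[0,t_1]$ is at most
\[
\frac{6L+2\varepsilon t_1}{500K^4L^3}\le\frac{54}{500}<\frac18.
\]

Suppose that $\zeta^+\le t_1$ and that there is no such visit. Just before $\zeta^+$ we have $Y\le X^+=z_{L+1}^+$, so $Y$ is free. The launch sends $Y$ into $A_o^0$ and $X^+$ into $A_o^+$. From then on they belong to classes of a common piece, until Advance $L$ merges them. The same argument applies to $X^-$ and $Y$ at time $\zeta^-$.

After $\zeta^\pm$, the passage of $X^\pm$ through the levels takes expected time $\sum_k1/r_k\le2L$. It takes more than $16L$ with probability at most $1/8$. We have listed five exceptional events. Thus $X^-=Y=X^+$ at time $t_1+16L$ with probability at least $3/8$, and then all copies have coalesced by Lemma~\ref{lem-monotone}. Successive time intervals are independent, so the expected coalescence time is at most $\frac83(t_1+16L)\le65000K^5L^3$.
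\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-funnel}]
Use Proposition~\ref{prop-stat}, and let $\phi$ be one of the maps, chosen in proportion to its rate. This is a monotone update function for $\pi$. The total rate is at most $8K(L+1)+1+\Lambda\le64K^4(\tau+L)$. By Wald's identity, $\EE[\TC]$ is the total rate times the expectation in Proposition~\ref{prop-time}.
\end{proof}

\section{Funnels for the two classes of targets}\label{sec-funnels}

\subsection{Distributions on binary vectors}\label{sub-cube}

The natural funnel fixes the coordinates one by one. Its pieces must, however, be unions of large cells of bounded diameter. We arrange this by letting the cells extend along the second half of the coordinates while the first half is being fixed, and then exchanging the roles.

\begin{proof}[Proof of Theorem~\ref{thm-cube}]
By \eqref{energy}, the probabilities of two states at Hamming distance $d$ differ by a factor of at most $b^{-d}$. For $n$ below any constant depending on $b$, the process of \citet[Theorems 2.1--2.3]{Mas} along a Gray code proves the theorem, because both $N$ and $\theta$ are then bounded in terms of $b$. We may therefore assume that $n$ is large.

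\emph{Cells.} Let $h=\lceil n/2\rceil$. Write a state as $(x_1,u,v)$, where $u=(x_2,\dots,x_h)$ and $v=(x_{h+1},\dots,x_n)$. Let $W$ be the largest integer of the form $2^i-1$ with $4W\le h-1$. Then $W+1>n/16$. The Hamming code partitions $\{0,1\}^W$ into balls of radius one. Applying it to four disjoint blocks of coordinates, and keeping the other coordinates fixed, partitions the set of all $u$ into \emph{tiles} of size $(W+1)^4$ and diameter at most $8$. Partition the set of all $v$ in the same way. The cells are the sets
\[
\{0\}\times\{u\}\times(\text{a tile})\qquad\text{and}\qquad\{1\}\times(\text{a tile})\times\{v\}.
\]
Two cells are adjacent if they contain states at distance at most one. An allowed move thus changes at most $8+1+8=17$ coordinates.

\emph{Pieces.} Let $L=n+1$ and $K=b^{-18}$. The piece $o$ is the whole cube. For $1\le k\le h$, the pieces of $\cL_k$ are the sets on which $x_1=0$ and $x_2,\dots,x_k$ are prescribed. For $h\le k\le n$, the pieces of $\cL_{k+1}$ are the sets on which $x_1=1$, the tile of $u$ is prescribed, and $x_{h+1},\dots,x_k$ are prescribed. Each piece is a union of cells, and we put $m_s(c)=\pi(s\cap c)$. Conditions (F1) and (F2) are immediate. Condition (F6) holds for large $n$, since each cell has more than $(n/16)^4$ states.

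\emph{Transitions.} The piece $o$ goes to the only piece of $\cL_1$. The piece of $\cL_h$ labeled by $u$ goes to the piece of $\cL_{h+1}$ labeled by the tile of $u$. For these two transitions we can take $\gamma_0=\gamma_h=1/b$. At every other transition, a piece $s$ splits into two pieces according to the next coordinate. We take any probabilities on these two pieces that satisfy
\begin{equation}\label{kappa}
\kappa(s,s')\le(1+1/L)\,\pi(s')/\pi(s),
\end{equation}
for instance the exact conditional probabilities, and we put $\gamma_k=1+1/L$. The product of all the $\gamma_k$ is at most $e/b^2\le K$. This proves (F3).

To define $\Psi_{ss'}(c,\cdot)$, choose a state of $c$ in proportion to $\pi$, overwrite one coordinate so that it enters $s'$, and take the cell of the result. Except for the transition from $\cL_h$, this sends $m_s/|m_s|$ to a measure bounded by $b^{-1}m_{s'}/|m_s|\le b^{-1}m_{s'}/|m_{s'}|$. For the transition from $\cL_h$, let $c_v$ be the cell of $(1,u,v)$. Then
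\[
b^9\le\frac{\pi(c_v)}{(W+1)^4\,\pi(0,u,v)}\le b^{-9},
\]
so the two normalized measures differ by a factor of at most $b^{-18}$. This proves (F4).

For $s\in\cL_k$ with $k\le h$, Lemma~\ref{lem-flow}(i) and (iii) show that $m_s$ is $2\tau_*(\pi)$-connected. For a later piece, fix one $u$ in its tile. Up to scaling, $m_s$ lies between $m$ and $b^{-16}m$, where $m$ is the image on cells of $\pi$ conditioned on $x_1=1$, on $u$, and on the prescribed part of $v$. By Lemma~\ref{lem-flow}(ii), (F5) holds with $\tau=2b^{-16}\tau_*(\pi)$.

Theorem~\ref{thm-funnel} now gives $\EE[\TC]\le C'(b)\,n^3(\tau_*(\pi)+n)$. The Poincar\'e inequality for the function $x_1$ shows that $\tau(\pi)\ge n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro-iff}]
Theorem~\ref{thm-cube} shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and let $t=\lceil4\EE[\TC]\rceil\le5\EE[\TC]$. Take a set $D$ with $\pi(D)\le1/2$, and let $\partial D$ be the set of its states that have a neighbor outside $D$.

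By coupling with a stationary copy, the chain started anywhere lies outside $D$ at time $t$ with probability at least $1/4$. A state from which $D$ can be left in one step is within distance $k-1$ of $\partial D$. Running the chain in stationarity therefore gives
\[
\pi(D)/4\le t\,\{(n+1)/b\}^{k-1}\,\pi(\partial D).
\]
The stationary flow of the Gibbs sampler out of $D$ is at least $b\pi(\partial D)/n$. Its conductance is thus at least $\{b/(n+1)\}^k/(20\EE[\TC])$. Cheeger's inequality yields
\[
\tau(\pi)\le800\,\{(n+1)/b\}^{2k}\,\EE[\TC]^2.\qedhere
\]
\end{proof}

\begin{examp}[Frustrated Ising models]
Let $\pi(\sigma)\propto\exp(\frac12\sigma^{\top}J\sigma+g^{\top}\sigma)$ on $\{-1,1\}^n$, where $J$ is symmetric. Suppose that the entries of $g$ and the absolute row sums of $J$ are bounded by a constant, so that \eqref{energy} holds. Suppose also that the eigenvalues of $J$ lie in an interval of length $1-\xi$, for a fixed $\xi>0$. Then $\tau(\pi)\le n/\xi$ for every field $g$ \citep{EKZ}. Conditioning replaces $J$ by a principal submatrix and changes the field, so $\tau_*(\pi)\le n/\xi$. Theorem~\ref{thm-cube} gives a local monotone chain with $\EE[\TC]=O(n^4)$, whatever the signs of the couplings.
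\end{examp}

\subsection{Nearly uniform distributions on graphs}

A general graph has no coordinates to fix. We supply them by mapping a subdivided cube into the graph of cells.

\begin{proof}[Proof of Theorem~\ref{thm-graph}]
\emph{Cells.} Let $M=\lceil Z^C\rceil$. Choose a maximal set of vertices at mutual distances greater than $2R$, and assign each vertex to a nearest one of them. Each resulting region contains a ball of radius $R$ and has diameter at most $4R$. Divide the regions into cells with sizes in $[M,2M)$. Two distinct cells are adjacent if an edge of $G$ joins them. Allowed moves then have length at most $8R+1$, and the probabilities of any two cells differ by a factor of at most $2\rho$.

Project the given chain onto the cells, averaging with respect to $\pi$, and let $P$ be the lazy version of the projection. It is reversible and has relaxation time at most $2\tau$. With $\ell=2\lceil2\tau\ln(2\rho|\bbS|)\rceil$, the spectral bound gives
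\begin{equation}\label{mixed}
\tfrac12\pi(c')\le P^i(c,c')\le\tfrac32\pi(c'),\qquad i\ge\ell/2.
\end{equation}

\emph{The subdivided cube.} Let $d\ge1$ be least with $2^d\ge|\cC|$. Then $1/(2\rho)\le2^d\pi(c)\le4\rho$ for every cell. Let $H$ be the $d$-dimensional cube with each edge replaced by a path of length $\ell$, called a \emph{wire}. Call the original vertices \emph{corners}.

We define an adjacency-preserving map from $H$ onto $\cC$. Map the corners onto $\cC$, at most two to each cell. Independently for each wire, map it to a $P$-trajectory conditioned on its two endpoints. If these are $c_0$ and $c_1$, then by \eqref{mixed} and reversibility the trajectory is at $c$ at time $i$ with probability at most
\[
3P^i(c_0,c)\quad(i\le\ell/2),\qquad 3P^{\ell-i}(c_1,c)\quad(i>\ell/2).
\]
Stationarity gives $\sum_{c'}P^i(c',c)\le2\rho$. Hence the expected number of wires meeting $c$ is at most $\mu=12d\rho(\ell+1)$. By Chernoff's bound, this number exceeds $6\mu$ with probability at most $2^{-6\mu}<2^{-d}$. We can therefore fix a map under which each cell has at most $\Gamma=6\mu(\ell+1)$ preimages.

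\emph{Pieces.} For a binary word $p$, let $H_p$ be the subdivided subcube on the corners beginning with $p$. The piece $o$ has vertex set $H$ and mass one. The other pieces are triples $(p,a,i)$, where $p$ has length $k<d$, $a\in\{0,1\}$ and $0\le i\le2\ell$. Such a piece has mass $2^{-k-1}$. Its vertex set consists of the vertices of $H_p$ at distance at most $i$ from $H_{pa}$, measured in $H_p$. For $i=2\ell$ this is $H_p$, and for $i=0$ it is $H_{pa}$. Spread the mass of each piece $s$ uniformly over its vertices, and let $m_s$ be the image on $\cC$.

The piece $(p,a,i)$ goes to $(p,a,i-1)$ if $i>0$. The piece $(p,a,0)$ goes to $(pa,a',2\ell)$ with $a'$ a fair bit, unless $pa$ has length $d$. Likewise $o$ goes to $(\emptyset,a',2\ell)$. Thus $L=d(2\ell+1)$, and (F1) and (F3) hold with all $\gamma_k=1$. When $i$ decreases, move each vertex at distance $i$ one step toward $H_{pa}$. At the other transitions, move nothing. Every vertex has at most $d+2$ preimages under these maps, and the vertex sets do not grow. The induced matrices on cells satisfy (F4) if $K\ge d+2$.

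Assign each vertex of $(p,a,i)$ to a nearest corner of $H_{pa}$, breaking ties by a fixed ordering of the corners. For $o$, use all the corners. A shortest path from a vertex to its corner stays among the vertices assigned to that corner. These vertices lie on at most $2d$ wires, so there are at most $J=4d\ell$ of them. Consequently each vertex of a piece carries mass between $2^{-d}/J$ and $2^{-d}$. A vertex belongs to at most two pieces of any $\cL_k$. Hence (F2) holds if $K\ge4\rho\max\{J,\Gamma\}$.

For (F5), consider the counting measure on a piece and a function $h$ with $|h|\le1$ and sum zero. Transfer each value of $h$ to the assigned corner along a shortest path. This uses outflow at most $J$ at each vertex, and leaves values of size at most $J$ at the corners. Simple random walk on a cube of dimension at most $d$ has relaxation time at most $d/2$. By Lemma~\ref{lem-flow}(i), the remaining values are realized by a flow on that cube with outflow at most $dJ$. Send this flow along the wires. The piece is thus $3dJ$-connected, and so is $m_s$ by Lemma~\ref{lem-flow}(iii).

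Take $K=4\rho\max\{J,\Gamma\}$. Since $d\le\log_2(2|\bbS|)$, the numbers $K$, $L$ and $3dJ$ are bounded by fixed powers of $Z$ that do not depend on $C$. For a sufficiently large $C$, condition (F6) holds and Theorem~\ref{thm-funnel} gives $\EE[\TC]\le Z^C$.
\end{proof}

\begin{examp}[Matchings]
Let $\pi$ be uniform on all matchings of an $n$-vertex graph that has a matching $M_0$ with at least $\xi n$ edges, for a fixed $\xi>0$. The chain of \citet{JS}, which adds, deletes or exchanges one edge, has polynomial relaxation time. Hence $Z$ is polynomial in $n$. From any matching, we can switch the membership of any $i$ edges of $M_0$ in at most $3i$ moves, without affecting its other edges in $M_0$. Balls of radius $3i$ therefore have at least $\binom{\lfloor\xi n\rfloor}{i}$ elements. For large $n$, Theorem~\ref{thm-graph} gives a monotone chain that changes a bounded number of edges per step and coalesces in polynomially many expected steps.
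\end{examp}

\section{Perfect sampler using the monotone chain}\label{sec-sampler}

The read-once algorithm of \citet{Wilson} takes the following form.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} a block length $B\ge2\EE[\TC]$.
\begin{enumerate}
\item Divide the updates into blocks of $B$ steps. Call a block \emph{coalescent} if the copies started at the least and greatest states at its beginning agree at its end.
\item Wait for the first coalescent block, and let $X$ be the common final state.
\item Run $X$ through the following blocks. Return its value just before the next coalescent block.
\end{enumerate}

The output has distribution exactly $\pi$. Each block is coalescent with probability at least $1/2$, so the expected number of steps is at most $4B$.

The shuffle of Proposition~\ref{prop-stat} comes from a flow problem on the whole state space. For binary vectors, we now show that this computation can almost always be avoided. We count arithmetic operations, uniform random variables and evaluations of an unnormalized version of $\pi$ at unit cost. The last step of the proof uses an exponentially rare exact computation, an idea used for perfect sampling by \citet{GLMP}.

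\begin{thm}\label{thm-algo}
Fix $b$. Suppose that $\pi$ satisfies \eqref{energy} and that a bound $\bar\tau\ge\tau_*(\pi)$ is given. There is a monotone update function for $\pi$, changing at most $17$ coordinates, with which Algorithm~1 runs in expected time polynomial in $n$ and $\bar\tau$.
\end{thm}

\begin{proof}
As before, we may assume that $n$ is large. We use the funnel of Section~\ref{sub-cube}, and ``polynomial'' refers to $n$ and $\bar\tau$. Choose the sets $B(s,\sigma,c)$ greedily in a fixed order. The class of a state is then determined by the weights of the $O(n^4)$ states of its cell. Algorithm~1 follows only three copies. A random choice attached to a state or a piece is generated only when a copy needs it, and is shared by all copies that need it. Put $\eta=2^{-10n}$.

\emph{Auxiliary walks.} Let $A$ be a piece, a class or $F$. Let $P_A$ be the lazy Metropolis chain for $\pi$ on $A$ whose proposals are uniform in the Hamming ball of radius $17$. We have seen that the restriction of $\pi$ to $A$ is $\tau'$-connected with $\tau'=O(\bar\tau)$; for pieces, use Lemma~\ref{lem-flow}(iv). For $D\subset A$ with $\pi(D)\le\pi(A)/2$, apply this property to the function that equals $-\pi$ on $D$ and is proportional to $\pi$ on $A\setminus D$. The resulting flow carries at least $\pi(D)$ out of $D$. It carries at most $(\tau'+1)\min\{\pi(x),\pi(y)\}$ from any $x$ to any $y$. Hence $P_A$ has inverse polynomial conductance. Since $\min\pi\ge b^n$, there is a polynomial $T$ such that $T$ steps of any $P_A$, from any state, are within total variation distance $\eta$ of stationarity.

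At a splitting transition, draw $s'$ by running $P_s$ for $T$ steps from the first state of $s$ and taking the half that contains the endpoint. This defines probabilities $\kappa$ that satisfy \eqref{kappa}. Advances and launches can now be simulated in polynomial time.

\emph{Refill.} Let $u=\delta/\pi$, with $\delta$ as in Lemma~\ref{lem-defect}. Each $u(x)$ is an affine function of polynomially many values $\kappa(s,s')$, with coefficients computed from weights near $x$. We can therefore generate, in polynomial time, a variable with mean $u(x)$ and absolute value at most $U$, where $U\ge1$ is polynomial in $n$. By random rounding, we may assume that it takes only the values $\pm U$.

For $x$ in a class $A$, run $P_A$ for $T$ steps from $x$ and generate this variable at the endpoint. Its mean is within $2U\eta$ of $\bar u_A=\delta(A)/\pi(A)$. Average independent repetitions, subtract $3U\eta$, and truncate to $[0,8K]$. Call the result $\hat\jmath(x)$ and its mean $j(x)$. By \eqref{slack} and Hoeffding's inequality, polynomially many repetitions ensure that truncation changes the mean by at most $\eta$. Thus
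\[
\bar u_A-6U\eta\le j(x)\le\bar u_A.
\]
Using $\hat\jmath(x)$ in \eqref{refill} simulates the refill with this $j$ exactly.

\emph{Shuffle.} Write the remaining defect as $u'\pi$. The mean of $u'$ over each class lies in $[0,6U\eta]$. Since the defects sum to zero and $\pi(F)\ge1/2$, its mean over $F$ is at most $6U\eta$ in absolute value. As above, $u'(x)$ has a polynomial-time unbiased estimator bounded by some $U'$ that is polynomial in $n$.

Apply the following shuffle at rate $2TU'$. A state $x$ of $A$, where $A$ is a class or $F$, proposes $y\sim P_A(x,\cdot)$. Run $P_A$ from $y$ for a number of steps uniform in $\{0,\dots,T-1\}$, and let $\hat u'$ be the estimator at the endpoint. Accept $y$ with probability $(U'+\hat u')/(2U')$. With $g=\sum_{t<T}P_A^tu'$, the rate from $x$ to $y$ is $P_A(x,y)(TU'+g(y))$. By reversibility, the inflow minus outflow is
\[
\pi\cdot(g-P_Ag)=\pi\cdot(u'-P_A^Tu').
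\]
The defect becomes $\pi\cdot P_A^Tu'$. Its absolute value is at most $(6U+2U')\eta\pi$, and its sum over each class is still nonnegative.

\emph{Exact correction.} Remove this last defect as in Proposition~\ref{prop-stat}. We must increase $j$ by at most $6U\eta$. This can be done on an event of probability $6U\eta$ for each free state in a refill, and \eqref{refill} leaves probability at least $0.03$ unused. We also need a second shuffle, whose rate is $\eta$ times a polynomial. Only when one of these rare events affects a copy do we compute the correction. Doing so requires powers of the matrices $P_A$, binomial sums for $j$, and maximum flows, and takes at most $2^{10n}$ times a polynomial number of operations. The expected cost per step is therefore polynomial.

Now $\pi$ is exactly stationary, and Lemma~\ref{lem-monotone} and Proposition~\ref{prop-time} apply. The total rate is polynomial, so we have an explicit polynomial bound on $\EE[\TC]$ from which to choose $B$.
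\end{proof}

We end by comparing this sampler with others. The birth-and-death sampler of \citet{Mas} is far simpler and needs only positivity of the target, but on $\{0,1\}^n$ it always takes exponentially many steps. Exact sampling from rapid mixing, without monotonicity, is already available from \citet{GLMP}. We do not improve on their running time, and our constants are too large for practical use.

The results here concern the scope of monotone CFTP. For the targets considered, a local chain can be required to preserve an order at only polynomial cost, provided that the order may depend on the target. We have not determined whether $\tau_*(\pi)$ can be replaced by $\tau(\pi)$ in Theorem~\ref{thm-cube}, or whether the order can be taken to be total.

\end{document}
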